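# The Minimax Regret of Robust Multi-Agent Bandits on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $n$ honest agents play the same stochastic $K$-armed bandit and communicate over a graph. The honest agents form a connected subgraph, and each has at most $d\ge1$ malicious neighbors. Earlier work bounds the per-agent regret by $O((K/n+d)\log(T)/\Delta)$ plus a polynomial in $K$, the network size and the inverse gap $1/\Delta$. We show that the minimax regret is $\tilde\Theta\big(\sqrt{(K/n+\sqrt{dK})T}\big)$, and we obtain the corresponding gap-dependent bound $\tilde O((K/n+\sqrt{dK})/\Delta)$. Thus one malicious neighbor per agent can force regret of order $K^{1/4}\sqrt T$, up to logarithms, however many honest agents there are. The lower bound allows unlimited communication and applies to an agent with no malicious neighbor. The matching algorithm is local. It relays distributions over arms and scores neighbors by reward plus entropy, so that regret grows only with the square root of the distance a recommendation travels.

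## 1 Introduction

Agents who face the same multi-armed bandit (MAB) can divide the arms among themselves and share what they find. In a large system, most of this information arrives second-hand. Two examples are the following.

1. Servers choosing among many ads exchange results with a few peers, some of which may be compromised.
2. People hear about restaurants from friends, who heard from other friends, and any link in the chain may be a paid promoter.

Vial, Shakkottai and Srikant [1] modeled such systems with $n$ honest and $m$ malicious agents on a complete graph. They showed that blocking agents who recommend poor arms yields long-run regret $O((K/n+m)\log(T)/\Delta)$. In [2] they treated every graph whose honest subgraph is connected. For an agent $i$ with $d_{\rm mal}(i)$ malicious neighbors, they proved

$$\mathbb E R_T^{(i)}=O\Big(\Big(\frac Kn+d_{\rm mal}(i)\Big)\frac{\log T}{\Delta}+\mathrm{poly}\Big(K,n,m,\frac1\Delta\Big)\Big).\tag{1}$$

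The first term suggests that honest agents keep the full benefit of collaboration and pay only for their own malicious neighbors. However, the second term contains the cost of finding and spreading the best arm, and it dominates when the gap is small. Reducing the gap dependence to $1/\Delta$, and hence obtaining $\sqrt T$ regret, was posed as an open problem in [1]. Behind it lies the basic question of how much collaboration is worth, at a finite horizon, when some participants lie. We answer this question for the class of networks in [2].

### 1.1 Our contributions

Let $d$ bound the number of malicious neighbors of each honest agent, and put

$$\kappa=\frac Kn+\sqrt{dK}.$$

**Minimax regret:** For all $n$, all large $K$ and $1\le d\le K\le T$, the minimax regret is $\sqrt{\kappa T}$ up to logarithmic factors (Corollary 1). The speedup over a single agent is therefore $\min\{n,\sqrt{K/d}\}$.

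**Lower bound:** We construct a graph on which every algorithm can be forced to incur regret $\tilde\Omega(\min\{\Delta T,\sqrt{dK}/\Delta\})$ (Theorem 1). Agents may know the graph and the gap and may communicate without limit. The agent who suffers this regret has $d_{\rm mal}(i)=0$. So the local effect of malicious agents seen in the first term of (1) does not hold at finite horizons.

**Upper bound:** We give an explicit algorithm with regret $O(\sqrt{\kappa T\log K\log T})$ (Theorem 2). It needs no knowledge of the graph and no honest majority, either globally or in any neighborhood.

**Gap dependence:** A variant that does not know $\Delta$ has regret $\tilde O(\min\{\kappa/\Delta,\sqrt{\kappa T}\})$, with no further additive term (Theorem 3). Up to logarithms, this is the $1/\Delta$ dependence sought in [1], although our messages are longer than theirs (Remark 4).

### 1.2 Related Work

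The closest papers are [1, 2], which build on the cooperative algorithm of [3]. From them we take *sticky sets*, the arms that a given agent is responsible for exploring.

Without malicious agents, averaging attains the centralized rate on connected graphs up to an additive network term [4]. In that setting [5] obtained $\sqrt T$ regret from arm recommendations, at the cost of the diameter to the power $3/2$. With malicious agents, [6, 7] trim the reports of immediate neighbors. This requires an honest majority in each neighborhood, and the speedup is at most the size of that neighborhood. The setting of [8] has a trusted server.

For non-stochastic bandits, Awerbuch and Kleinberg [9] let agents learn which other agents to follow, an idea we also use. The rate $K^{1/4}\sqrt T$ appears in [10], where it comes from adversarial rewards and transmission delays. Our lower bound has neither.

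Our algorithm uses the Exp4 estimator [11] and log-barrier mirror descent [12, 13]. The variance of that estimator was related to an information quantity in [14], and trees of Exp4 instances appear in [15]. Canceling variance against curvature is the principle behind mixability [16]. The new step is to create the curvature with an entropy bonus that is paid for only once along a route. Our lower bound starts from the graph unfolding of Fischer, Lynch and Merritt [17] and uses a counting argument of Dietz and Sleator [18].

### 1.3 Organization

Section 2 defines the model. Section 3 presents the lower bound, Section 4 presents the algorithm and upper bounds, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

There are $K\ge2$ arms. Arm $k$ yields $[0,1]$-valued rewards with mean $\mu_k$, independently across pulls and agents. We write $\mu^\star=\max_k\mu_k$, and $\Delta$ is the difference between the two largest means.

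Agents are the vertices of an undirected graph. An unknown set of them, fixed in advance, is honest. We have an *$(n,d)$-network* if there are $n$ honest agents, they induce a connected subgraph, and each has at most $d$ malicious neighbors.

At each time $t$, honest agent $i$ pulls an arm $I_t^{(i)}$, sees its reward, and may then exchange messages with its neighbors. Its regret at horizon $T\ge2$ is
$$R_T^{(i)}=\sum_{t=1}^T\big(\mu^\star-\mu_{I_t^{(i)}}\big).$$

Malicious agents collude. They know the means and everything that has happened, and they may send different messages to different neighbors. They cannot foresee future rewards or coin flips. An agent knows which neighbor sent each message, but there are no digital signatures.

The minimax regret is
$$R^\star(K,n,d,T)=\sup_{\text{graph}}\ \inf_{\text{algorithm}}\ \sup\ \max_{i\text{ honest}}\mathbb ER_T^{(i)}.$$
The inner supremum is over honest sets that give an $(n,d)$-network, reward distributions and malicious strategies. Algorithms may use shared randomness and any fixed number of rounds of arbitrary messages between pulls. Our upper bounds use much less.

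Throughout, $\ell=\lceil\log_2K\rceil$, and $c,C,K_0$ are positive absolute constants whose values may change. We write $H$ for Shannon entropy, and $\log$ is the natural logarithm.

## 3 Lower bound

**Theorem 1.** *Let $K\ge K_0$, $1\le d\le K$ and $n\ge30\ell^2\sqrt{K/d}$. There is a graph of maximum degree $d+2$, with a distinguished agent $1$, that has the following property. For every algorithm, every $T$ and every $\Delta\in(0,10^{-4}\ell^{-3}]$, there are an $(n,d)$-network on this graph, a malicious strategy, and a Bernoulli bandit with one mean equal to $1/2+\Delta$ and all others equal to $1/2$, such that*
$$\mathbb ER_T^{(1)}\ge c\min\Big\{\Delta T,\ \frac{\sqrt{dK}}{\ell^8\Delta}\Big\}.$$
*Agent $1$ and its only neighbor are honest.*

**Remark 1.** Take $d=1$ and $n\ge K$. The first term of (1) is then $O(\log(T)/\Delta)$. It reaches the unavoidable cost $\tilde\Omega(\sqrt K/\Delta)$ only when $T=\exp(\tilde\Omega(\sqrt K))$. A large additive term in (1) is therefore necessary for every algorithm.

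**Remark 2.** The construction uses only $\tilde O(\sqrt{dK})$ malicious agents, while $n$ can be arbitrarily large. A global honest majority does not help.

*Proof sketch.* The proof is in Appendix C. The honest agents form a path with agent 1 at one end. Agents far down the path may know the best arm. At each junction, however, the malicious agents impersonate $d$ other continuations of the path, each recommending its own arm.

Testing these recommendations takes time about $d/\Delta^2$, so crossing $r$ junctions should take time $rd/\Delta^2$. Alternatively, the first $r$ agents can search all arms themselves in time $K/(r\Delta^2)$. The two times agree at $r=\sqrt{K/d}$.

The difficulty is that an algorithm can pipeline its tests. If false and true recommendations reach a junction at different times, no queue forms. If the adversary synchronizes all of them, the arrival time can reveal the best arm. We construct an adversary that sometimes discloses the best arm early, in such a way that the arrival time at each stage has a law that does not depend on the algorithm. False recommendations can then arrive together with the true one and be exactly exchangeable with it. ∎

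## 4 Proposed algorithm and upper bound

Each agent $i$ listens to a list $\mathcal N^{(i)}$ of its neighbors. Its *experts* are these neighbors and a local explorer, labeled $0$, so there are $M_i=|\mathcal N^{(i)}|+1$ of them. Expert $e$ recommends a distribution $q_e$ over arms. Recommendations are scored by
$$f(q)=\langle q,\mu\rangle+\lambda H(q),$$
where $\lambda\in(0,1/\log(eK)]$ is common to all agents. The log-barrier divergence is $B(u,w)=\sum_e\big(u_e/w_e-1-\log(u_e/w_e)\big)$.

**Algorithm 1** (executed by each honest agent $i$).

*Input:* $T$, $\lambda$, a list $\mathcal N^{(i)}$ and a sticky set $\hat S^{(i)}$ of arms.

*Initialization:* Set $\eta=\lambda/16$ and $\tau=\lceil1/\lambda\rceil$. Let $w$ be uniform over the experts and let every $q_e$ be uniform over the arms. Start Exp3, with horizon $T$, on the actions $\hat S^{(i)}\cup\{\text{follow}\}$.

*In round $t=1,2,\dots,T$, which consists of two pulls:*

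1. Set $p_t=\sum_ew_eq_e$. Pull $I\sim p_t$ and observe the reward $Y$.
2. For each expert, set $g_e=Y\big(q_e(I)/p_t(I)-1\big)+\lambda\big(H(q_e)-H(p_t)\big)$.
3. Replace $w$ by the probability vector $u$ that maximizes $\eta\langle u,g\rangle-B(u,w)$.
4. Ask Exp3 for an action. Pull that sticky arm, or a fresh draw from $p_t$ if the action is "follow". Return the reward to Exp3, and set $q_0$ to the point mass on the arm just pulled.
5. If $\tau$ divides $t$, draw $KT$ indices from the average of $p_{t-\tau+1},\dots,p_t$, without pulling them. Send their empirical distribution to the neighbors. For $e\in\mathcal N^{(i)}$, replace $q_e$ by the distribution received from $e$, or by the uniform distribution if there is no valid message.

A *route* from $i$ is a sequence of honest agents $i=v_0,\dots,v_l$ with $l\ge0$ and $v_{a+1}\in\mathcal N^{(v_a)}$. Its *cost* is $\sum_{a=0}^lM_{v_a}$.

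**Theorem 2.** *Let $s,D\ge1$. Suppose the honest agents run Algorithm 1 with independent, uniformly random sticky sets of size $S=\min\{K,\lceil(K/s)\log T\rceil\}$ and with*
$$\lambda=\min\Big\{\sqrt{\frac{D\log T}{T\log(eK)}},\ \frac1{\log(eK)}\Big\}.$$

*(a) If honest agent $i$ reaches at least $s$ agents by routes of cost at most $D$, then against any malicious strategy*
$$\mathbb ER_T^{(i)}\le C\sqrt{(K/s+D)\,T\log K\log T}.$$

*(b) In an $(n,d)$-network with $1\le d\le K$, take $s=\min\{n,\lceil\sqrt{K/d}\rceil\}$ and $D=7ds$. Let each agent list any $d+s$ of its neighbors, or all of them if it has fewer. Then every honest agent satisfies*
$$\mathbb ER_T^{(i)}\le C\sqrt{\kappa T\log K\log T}.$$

**Theorem 3.** *Let $1\le d\le K$ and $Z=\kappa\,\ell\log^3(nKT)$. There is an algorithm, given only $K,n,d,T$ and each agent's own neighbors, such that every honest agent in every $(n,d)$-network satisfies*
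$$\mathbb ER_T^{(i)}\le C\min\{Z/\Delta,\ \sqrt{ZT}\}.$$

**Remark 3.** Part (a) gives better bounds on better graphs. Suppose all degrees are $O(d)$ and agents list all their neighbors. If the honest ball around $i$ grows exponentially until it contains all $n$ honest agents, we may take $s=n$ and $D=O(d\log n)$. The regret is then $\tilde O(\sqrt{(K/n+d)T})$.

**Remark 4.** In part (b), each edge carries $\tilde O((dK)^{1/4}\sqrt T)$ messages of $O(K\log(KT))$ bits. Communication is thus pairwise and $o(T)$, but a message is a histogram rather than the single index used in [1, 2]. For a fixed instance and $T\to\infty$, (1) is smaller than the bound of Theorem 3. Our results concern the finite-time cost that (1) leaves undetermined.

*Proof sketch.* The proofs are in Appendices A and B. The usual guarantee for a bandit algorithm run over $d$ neighbors loses $\sqrt{dT}$ at each hop. Over $s$ hops this gives $\sqrt{(K/s+ds^2)T}$, which is too large.

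The estimates in Step 2 are noisy only to the extent that the experts disagree. Disagreement also raises the entropy of their mixture. With $\eta=\lambda/16$, this gain cancels the variance term of mirror descent, and a hop loses only $O(M_i\log(T)/\lambda)$ in total score. These losses add along a route, while converting score back to reward costs $\lambda T\log K$ once. Optimizing $\lambda$ gives $\tilde O(\sqrt{DT})$.

For Theorem 3, we run Algorithm 1 on subsets of the arms that separate the best two. This lets each agent detect when the gap has been resolved. ∎

**Corollary 1.** *For all $n\ge1$, $K\ge K_0$ and $1\le d\le K\le T$,*
$$\frac{c\sqrt{\kappa T}}{\log^4K}\le R^\star(K,n,d,T)\le C\sqrt{\kappa T\log K\log T}.$$

*Proof.* The upper bound is Theorem 2(b). If $n\ge30\ell^2\sqrt{K/d}$, then $\kappa\le2\sqrt{dK}$, and we apply Theorem 1 with $\Delta=10^{-4}(dK)^{1/4}/(\ell^4\sqrt T)$.

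Otherwise $\kappa\le31\ell^2K/n$. Take a graph with no malicious agents. One player with $nT$ pulls can simulate all the agents, so their total regret is at least $c\sqrt{KnT}$ on some Bernoulli instance [11]. Some agent then has regret at least $c\sqrt{KT/n}$. ∎

## 5 Conclusion

With at most $d$ malicious neighbors per agent, the effective number of arms on a worst-case connected network is $K/n+\sqrt{dK}$, up to logarithms. The second term is the cost of verifying relayed recommendations, and more communication cannot remove it. It remains open to determine the logarithmic factors and to characterize the regret of each individual graph.

## Appendix A: Proof of Theorem 2

We bound the regret over all $T$ rounds, that is, over $2T$ pulls. This also bounds $R_T^{(i)}$. Note that $0\le f\le2$.

We use one published result [19, Theorem 3.1]. With at most $S+1$ actions and adaptively chosen rewards in $[0,1]$, the expected total reward of Exp3 is at least that of any fixed action minus
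$$E_T=\sqrt{2(S+1)T\log(S+1)}.$$

### A.1 One hop

Let $q_{t,e}$ be the recommendation of expert $e$ in Step 1 of round $t$.

**Lemma 1.** *For every honest agent with $M$ experts and each of its experts $e^*$,*
$$\mathbb E\sum_{t=1}^T\big(f(q_{t,e^*})-f(p_t)\big)\le\frac{16M\log T}{\lambda}+2.$$

*Proof.* Fix a round, drop the index $t$, and condition on the past. All weights are positive, so each $q_e$ is supported inside the support of $p$. Define
$$a_e=w_e\mathrm{KL}(q_e\|p),\qquad \chi_e=\sum_k\frac{(q_e(k)-p(k))^2}{p(k)}.$$
Since $\sum_ea_e=H(p)-\sum_ew_eH(q_e)$, Step 2 gives
$$\mathbb Eg_e=f(q_e)-f(p),\qquad\langle w,g\rangle=-\lambda\sum_ea_e.\tag{2}$$

*Variance.* Taylor's theorem gives $x\log(x/y)-x+y\ge(x-y)^2/(2\max\{x,y\})$. Also $p(k)\ge w_e\max\{q_e(k),p(k)\}$. Together these imply $w_e^2\chi_e\le2a_e$. So the first term of $g_e$, multiplied by $w_e$, has $L^2$ norm at most $\sqrt{2a_e}$.

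For the second term, write
$$H(q_e)-H(p)=-\mathrm{KL}(q_e\|p)+\sum_k(q_e(k)-p(k))\log\frac1{p(k)}.$$
The function $\log^2$ is concave on $[e,\infty)$. Hence $\sum_kp(k)\log^2(1/p(k))\le\sum_kp(k)\log^2(e/p(k))\le\log^2(eK)$. By Cauchy–Schwarz and $\lambda\log(eK)\le1$,
$$\lambda w_e|H(q_e)-H(p)|\le a_e+\sqrt{2a_e}.$$
Moreover $a_e\le w_e\log(1/w_e)\le1$, so $a_e\le\sqrt{a_e}$. Therefore
$$\mathbb E\,w_e^2g_e^2\le(1+2\sqrt2)^2a_e\le16a_e.\tag{3}$$

*Mirror descent.* Let $w'$ be the updated weights. For any positive probability vector $u$, optimality in Step 3 gives
$$\eta\langle u-w',g\rangle\le B(u,w)-B(u,w')-B(w',w).$$
Put $x_e=\eta w_eg_e$. Then $|x_e|\le2\eta\le1/8$. Maximizing each coordinate over $w'_e>0$ gives
$$\eta\langle w'-w,g\rangle-B(w',w)\le\sum_e\big(-x_e-\log(1-x_e)\big)\le\sum_ex_e^2.$$
Adding the two inequalities,
$$\langle u,g\rangle\le\frac{B(u,w)-B(u,w')}{\eta}+\langle w,g\rangle+\eta\sum_ew_e^2g_e^2.$$
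By (2), (3) and $\eta=\lambda/16$, the last two terms have nonpositive total expectation.

Let $u$ be the mixture of the point mass on $e^*$, with weight $1-1/T$, and the uniform vector, with weight $1/T$. Its divergence from the initial uniform weights is at most $M\log T$. Summing over rounds gives
$$\mathbb E\sum_t\sum_eu_e\big(f(q_{t,e})-f(p_t)\big)\le M\log(T)/\eta.$$
Replacing $u$ by the point mass changes the left side by at most $2$. ∎

### A.2 One route

**Lemma 2.** *Fix sticky sets of size at most $S$. Suppose a route of cost at most $D$ leads from $i$ to an agent whose sticky set contains arm $k$. Then*
$$\mathbb E\sum_{t=1}^{2T}\big(\mu_k-\mu_{I_t^{(i)}}\big)\le2\lambda T\log K+\frac{64D\log T}{\lambda}+3E_T.$$

*Proof.* Let the route be $v_0,\dots,v_l$, and set $F_a=\mathbb E\sum_{t\le T}(\mu_k-f(p_t^{(v_a)}))$.

At $v_l$, expert $0$ repeats the pulls of Exp3 one round late. Lemma 1 and the Exp3 guarantee give
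$$F_l\le E_T+3+16M_{v_l}\log(T)/\lambda.$$

Next consider an honest message $\hat p$ sampled from an average $\bar p$. It is unbiased, and
$$H(\bar p)-\mathbb EH(\hat p)=\mathbb E\,\mathrm{KL}(\hat p\|\bar p)\le\mathbb E\chi^2(\hat p\|\bar p)\le1/T.$$
Since $f$ is concave, the expected score of $\hat p$ is at least the sender's average score over the last $\tau$ rounds, minus $1/T$. The receiver uses $\hat p$ for the next $\tau$ rounds. This matches all but at most $2\tau$ of the sender's rounds to distinct rounds of the receiver. As $0\le f\le2$, Lemma 1 gives, for $a<l$,
$$F_a\le F_{a+1}+4\tau+3+16M_{v_a}\log(T)/\lambda.$$

We have $4\tau+3\le11/\lambda\le16\log(T)/\lambda$, so $F_0\le E_T+32D\log(T)/\lambda$. Relative to arm $k$, the pulls of $i$ in Step 1 lose at most $F_0+\lambda T\log K$. Comparing Exp3 with "follow" shows that its pulls in Step 4 lose at most $E_T$ more than that. ∎

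### A.3 Finishing the proof

*Part (a).* Except with probability $(1-S/K)^s\le1/T$, one of the $s$ reachable agents has a best arm in its sticky set. The exceptional event adds at most $2$ to the regret. Otherwise, condition on the sticky sets and apply Lemma 2.

If $\lambda$ equals the first term in its definition, this gives the claim. If not, then $T\le D\log T\log(eK)$, and the trivial bound $2T$ suffices.

*Part (b).* We show that every honest $i$ reaches $s$ agents at cost at most $7ds$. If $s=1$, the route consisting of $i$ alone costs at most $d+2$.

Otherwise run breadth-first search from $i$, where processing an agent discovers the honest agents on its list. Stop once at least $s$ agents, including $i$, have been discovered. An agent whose list omits a neighbor lists at least $s$ honest agents, so processing it ends the search. Until the last step, this is therefore an ordinary search of the connected honest subgraph. Since $s\le n$, it does discover $s$ agents.

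Let $\mathcal B$ be the set discovered before the last step, so $|\mathcal B|<s$. Consider a route $v_0,\dots,v_l$ in the search tree.

- The agents $v_0,\dots,v_{l-1}$ lie in $\mathcal B$, so $l+1\le s$.
- The agents $v_0,\dots,v_{l-2}$ form a shortest path in the honest subgraph, and all their honest neighbors lie in $\mathcal B$. Each member of $\mathcal B$ is adjacent to at most three of them. Their lists thus contain at most $3s$ honest entries in total.
- The last two lists have at most $d+s$ entries each.

The cost is at most $s(d+1)+3s+2s\le7ds$. Finally $K/s\le\kappa$ and $D\le14\sqrt{dK}$, so part (a) applies. ∎

## Appendix B: Proof of Theorem 3

Let $\mathcal L=\log(nKT)$. Write the arm indices $0,\dots,K-1$ in binary. A *half* is the set of arms with a given value of a given bit. There are $2\ell$ halves, and any two arms lie in a pair of disjoint halves.

### B.1 The algorithm

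There are epochs with accuracies $\epsilon=1/2,1/4,\dots$. Each agent keeps an incumbent arm $a$, initially arbitrary, and an estimate $\hat\mu$, initially $1/2$. An epoch has three stages.

**Search.** For each half and each $z\in\{0,\dots,9\}$, the agents perform $\lceil C\mathcal L\rceil$ fresh runs of Algorithm 1. Each run has $T'=\lceil C\kappa\mathcal L^2/\epsilon^2\rceil$ rounds and is tuned as in Theorem 2(b).

The arms of a run are the half and a dummy arm. Sticky sets are drawn from the half, or equal it if it is too small, and the dummy is added to each. To pull the dummy, an agent pulls its incumbent but records the constant reward $\nu$. Here $\nu$ is the unique point of $\epsilon(z+10\mathbb Z)$ in $[\hat\mu-20\epsilon,\hat\mu-10\epsilon)$. Recorded rewards are rescaled from $[-10,1]$ to $[0,1]$.

After each run, the agent picks one of its pulls uniformly at random. It shortlists that arm unless it is the dummy. The incumbent is also shortlisted.

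**Test.** The agent pulls each shortlisted arm up to $\lceil C\mathcal L/\epsilon^2\rceil$ times. It drops the arm after $j$ pulls if its empirical mean plus $\sqrt{C\mathcal L/j}$ is below $\hat\mu-20\epsilon$. Pulls of the incumbent pad this stage to a common length $O(\ell\mathcal L^2/\epsilon^2)$.

**Update.** The survivor with the largest empirical mean becomes $a$, and that mean becomes $\hat\mu$. If it exceeds every other survivor's mean by more than $15\epsilon$, the agent *commits*: it pulls $a$ forever and stops communicating. If there is no survivor, nothing changes.

### B.2 Analysis

An epoch lasts $\Theta(Z/\epsilon^2)$ steps. Any epoch that starts by time $T$ therefore has $\log T'=O(\mathcal L)$. For large $C$, the bounds of Appendix A for one run are then at most $\epsilon T'$ in the original units.

We maintain the following invariant at the start of each epoch, for all uncommitted honest agents:
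$$|\hat\mu-\mu^\star|\le4\epsilon,\qquad\mu_a\ge\mu^\star-6\epsilon.\tag{4}$$
It holds initially. By Hoeffding's inequality and a union bound, all empirical means in the tests are within $\sqrt{C\mathcal L/j}$ of the truth, except with probability $O(1/T)$. In that case, arms with gap at most $16\epsilon$ survive, and survivors are estimated to within $\epsilon$.

*Regret of an epoch.* Apply Lemma 2 to the dummy arm and the route consisting of the agent alone. This case uses nothing about the other agents. By (4), $\mu_a\ge\nu\ge\mu^\star-24\epsilon$, so each run has conditional expected regret $O(\epsilon T')$. Testing an arm costs $O(\mathcal L/\epsilon)$, because an arm with gap $\delta>48\epsilon$ is dropped after $O(\mathcal L/\delta^2)$ pulls. Padding costs at most $6\epsilon$ per step. The epoch thus costs $O(Z/\epsilon)$.

*Progress.* Suppose nobody has committed. By (4), every agent's interval for $\nu$ contains $[\mu^\star-16\epsilon,\mu^\star-14\epsilon)$. For some $z$, all agents therefore use the same $\nu<\mu^\star-14\epsilon$ and face a common bandit.

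For this $z$, Theorem 2 and Markov's inequality apply. Conditionally on the past, each run selects an $\epsilon$-optimal arm of that bandit with probability at least $1/2$. Except with total probability $O(1/T)$, this happens at least once for every agent, every half and every such epoch. Each shortlist then contains an arm with gap at most $\epsilon$. The update gives $|\hat\mu-\mu^\star|\le2\epsilon$ and $\mu_a\ge\mu^\star-3\epsilon$, which is (4) for the next epoch.

*Commitment.* While $\Delta\le12\epsilon$, two disjoint halves containing the two best arms supply two distinct real arms with gaps at most $13\epsilon$. Their estimates are at least $\mu^\star-14\epsilon$, and no survivor's estimate exceeds $\mu^\star+\epsilon$. So nobody commits.

In the first epoch with $\Delta>12\epsilon$, the best arm becomes every agent's incumbent. In the next epoch it is again shortlisted and $\Delta>24\epsilon$, so every remaining agent commits to it.

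Only epochs with $\epsilon\ge\Delta/48$ incur regret, which gives $O(Z/\Delta)$. Every epoch after the first that starts by time $T$ has $\epsilon\ge c\sqrt{Z/T}$, which gives $O(\sqrt{ZT})$. If $T$ falls within the first epoch, then $T=O(\sqrt{ZT})$. The exceptional events contribute $O(1)$. ∎

## Appendix C: Proof of Theorem 1

### C.1 Parameters

Choose $K_0$ so that $K\ge20000\ell^3$ for all $K\ge K_0$. Set
$$b=d+1,\quad h=2\ell,\quad L=b^h\ge K^2,\quad\varepsilon=\frac1{100\ell},\quad W=\Big\lfloor\frac{\varepsilon^2}{450\ell^3\Delta^2}\Big\rfloor\ge1.$$

Let $G$ be the largest power of two not exceeding $\max\{1,d/(20000\ell^3)\}$. Let $J\ge2$ be the largest even integer not exceeding $\sqrt{K/(5000\ell^3G)}$. Put $r=\ell J$ and $N=JG/2$. Then
$$\frac{rN}K\le\frac1{10^4\ell^2},\qquad NW\ge\frac{c\sqrt{dK}}{\ell^8\Delta^2},\qquad r\le\ell\sqrt{8K/d},\qquad1+\log_2G\le\ell.\tag{5}$$
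If $G\ge2$, we also have $\varepsilon b/G\ge2$.

Divide the first $NW$ time steps into $N$ *slots* of length $W$. The moment before the first pull is called the end of slot $0$. We will construct a random instance, with best arm $A$, such that
$$\mathbb P(I_t^{(1)}\ne A)\ge1/2\quad\text{for all }t\le NW.\tag{6}$$
Summing over $t\le\min\{T,NW\}$, using (5), and fixing the worst instance then proves the theorem.

### C.2 The graph and its unfolding

Let $\bar h=r(h+1)$. For $a=0,\dots,\bar h$, the graph has a set of agents $Y_a$ and two adjacent agents $z_a,z_a'$. Here $Y_0=\{1\}$, and $|Y_a|=b$ for $a\ge1$. Every member of $Y_a$ is adjacent to $z_a$ and, if $a\ge1$, to $z'_{a-1}$. A tail, which is a path of $n-3(\bar h+1)$ agents, is attached to $z'_{\bar h}$. This number is nonnegative by (5).

Exactly one member of each $Y_a$ is honest, and so are all agents outside these sets. Every such choice is an $(n,d)$-network.

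Let $\mathcal T$ be the complete $b$-ary tree of depth $\bar h$. A node at depth $a$ corresponds to a choice $(y_0,\dots,y_a)\in Y_0\times\dots\times Y_a$. It hosts copies of $y_a$, $z_a$ and $z'_a$. A leaf also hosts a copy of the tail.

All copies run the given algorithm. The copy of $z'_a$ talks to the copies of $Y_{a+1}$ in the $b$ children. The copy of $z_a$ hears nothing from $Y_a\setminus\{y_a\}$.

A leaf $V$ specifies an honest set. Identify the honest agents with the copies on the path from the root to $V$. A malicious member of $Y_a$ stays silent toward $z_a$, and toward $z'_{a-1}$ it simulates the corresponding off-path subtree. In this way the malicious agents realize an execution on $\mathcal T$ in which they choose the rewards of all off-path copies. It remains to specify these rewards.

### C.3 Sources

We regard all copies as controlled by one *player* who sees every reward.

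A *source of height $j$* is a randomized procedure attached to a full subtree of $\mathcal T$ of depth $j(h+1)$. It first draws a hidden leaf $V$ of the subtree and a hidden arm $A$. It then interacts with a player in a fixed sequence of steps:

- At each time, the player names an arm for every copy in the subtree, and the source returns their rewards.
- At the end of each slot $s=0,\dots,N-1$, there are announcement steps for heights $0,1,\dots,j$, in that order. In the last of these, the source may *open*, which means that it announces $A$. It opens at most once.

The *transcript* consists of all inputs and outputs so far. A player may use the transcript and independent randomness. A reward is *true* if it is a fresh $\mathrm{Bernoulli}(1/2+\Delta\mathbf 1\{\text{arm}=A\})$ variable. It is *blank* if it is a fresh $\mathrm{Bernoulli}(1/2)$ variable.

We fix the law of the opening time in advance. Let $g(s)=\gcd(s,G)$, so $g(0)=G$. Define a matrix on the nonnegative integers by
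$$\Phi(s,s+g(s))=1,\qquad\Phi(s,s+a)=\varepsilon/g(s)\quad(1\le a<g(s)),$$
with all other entries zero. Its row sums lie in $[1,1+\varepsilon]$.

Let $\pi_0$ be the point mass at $0$. Given $\pi_{j-1}$, put $\phi_j=\pi_{j-1}\Phi$, and define the probability distribution $\pi_j$ by
$$\sum_{s'\le s}\pi_j(s')=\min\Big\{1,\ e^{4\varepsilon}\sum_{s'\le s}\phi_j(s')\Big\}.\tag{7}$$
Its hazard rate is $\rho_j(s)=\pi_j(s)/\sum_{s'\ge s}\pi_j(s')$.

We will construct sources with the following properties against every player.

- **(S1)** The arm $A$ is uniform.
- **(S2)** Given any transcript up to its decision at the end of slot $s$, an unopened source of height $j$ opens with probability exactly $\rho_j(s)$.
- **(S3)** If the player makes a guess $\Gamma$ just before a fixed step, then $\mathbb P(\Gamma=A,\ \text{source still unopened})\le4/K$.

### C.4 Construction

A source of height $0$ draws $A$ uniformly, opens at the end of slot $0$, and always gives true rewards. It satisfies (S1)–(S3).

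Now let $j\ge1$. The levels $0,\dots,h$ of the subtree form its *block*. The $L$ nodes at level $h$ are *ports*, and their $Lb$ children are *candidates*.

**Step 1: real and imitated sources.** At each port $u$, independently, choose a uniform child $C_u$ and run a source of height $j-1$ there. Call its hidden arm $A_u$.

At each other child of $u$, run an *imitation*. It draws each output from the conditional law that a source of height $j-1$ would have, given the imitation's own transcript. This law does not depend on the player. The one exception is the decision to open, which the imitation copies from the source at $C_u$. By (S2), the copied decision has positive conditional probability, so the imitation is well defined.

Thus all $b$ children of $u$ open together, and we say that the port opens. Each child then announces an arm, called its *label*. All outputs of the children are passed to the player.

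Choose a uniform port $U$ and put $X=(U,C_U)$. The hidden leaf and arm of the new source are those of the source at $X$. This gives (S1).

**Step 2: deadlines.** Of the ports that open at the end of slot $s$, the first $\lfloor L\pi_{j-1}(s)\rfloor$ in a fixed order are *registered* (all of them, if there are fewer). At such a port, a label is *crowded* if $g(s)\ge2$ and more than $\varepsilon b/g(s)$ of its children carry it. The other labels at a registered port are *tracked*.

The *count* of a label at an open port is the number of pulls of that arm, since the port opened, by copies on the path from the top of the block to the port. There are $3(h+1)\le9\ell$ such copies.

At the end of each slot $s+1,\dots,s+g(s)-1$, a registered port retires one remaining tracked label of largest count, if any remain. At the end of slot $s+g(s)$ it retires all remaining tracked labels. Let $D_{s'}$ be the set of candidates whose label is retired at their port at the end of slot $s'$. By construction,
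$$|D_{s'}|\le\sum_sL\pi_{j-1}(s)\,b\,\Phi(s,s')=Lb\,\phi_j(s').\tag{8}$$

**Step 3: rewards in the block.** Each candidate $x$ has a likelihood ratio $\Lambda_x$, initially $1$. For each pull counted for its label at its port, multiply $\Lambda_x$ by $1+2\Delta$ if the reward is $1$, and by $1-2\Delta$ otherwise.

After the first time step at which $|\log\Lambda_x|>\varepsilon$, *freeze* $\Lambda_x$ permanently. One time step changes $\log\Lambda_x$ by at most $27\ell\Delta\le\varepsilon$. Hence at all times
$$e^{-2\varepsilon}\le\Lambda_x\le e^{2\varepsilon}.\tag{9}$$

Copies in the block on the path to $U$ get true rewards while port $U$ is open and $\Lambda_X$ is not frozen. All other rewards in the block are blank.

**Step 4: opening.** At the end of slot $s$, if the source is unopened, compute from the transcript
$$\beta_s=\frac{\sum_{x\in D_s}\Lambda_x}{\sum_{x\notin D_0\cup\dots\cup D_{s-1}}\Lambda_x}.$$
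Open if $X\in D_s$. Otherwise open with probability $(\rho_j(s)-\beta_s)/(1-\beta_s)$.

After opening, stop all sources and imitations below. From then on, give true rewards to all copies on the path to the hidden leaf, and blank rewards to the rest.

This completes the construction. We check that Step 4 is well defined. The source surely opens when $\rho_j(s)=1$, so an unopened source has $e^{4\varepsilon}\sum_{s'<s}\phi_j(s')<1$. By (7)–(9),
$$\beta_s\le\min\Big\{1,\frac{e^{4\varepsilon}\phi_j(s)}{1-\sum_{s'<s}\phi_j(s')}\Big\}\le\rho_j(s).$$
If $\beta_s=1$, then necessarily $X\in D_s$.

While a lower source is running, the construction uses nothing about it beyond its transcript. Everything outside it is therefore a player for it, possibly one that stops early. This lets us apply (S2) and (S3) at every height.

### C.5 Properties of the construction

**Lemma 3.** *The source of height $j$ satisfies (S2) and (S3).*

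*Proof.* Let $\mathbb Q$ be the law obtained when Step 1 is kept, all rewards in the block are blank, and the source never opens.

Under $\mathbb Q$, the transcript is independent of $X$. Indeed, $U$ is never used. Consider the probability of a transcript given $(C_u)_u$, written as a product over steps. Each output of a child, other than its decision to open, contributes the same factor whether the child is real or imitated. The common decision at a port contributes $\rho_{j-1}(s)$ or $1-\rho_{j-1}(s)$, by (S2) at height $j-1$. No factor depends on $(C_u)_u$. The same product shows that the ports' opening slots are independent with law $\pi_{j-1}$, up to truncation at $N$.

Now consider histories, including hidden variables, in which the source is unopened. On these, the density of the actual law with respect to $\mathbb Q$ is
$$\Lambda_X\prod_{\text{past decisions}}\mathbb P(\text{not opening}\mid X,\text{transcript})\le e^{2\varepsilon}\le2.\tag{10}$$
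The product is zero if $X$ was retired earlier, and it has the same value for all other $X$. Just before the decision at the end of slot $s$, the posterior probability of $X\in D_s$ is therefore $\beta_s$. By Step 4, the source opens with probability $\rho_j(s)$. This is (S2).

Under $\mathbb Q$, the port $U$ is independent of $(\Gamma,(A_u)_u)$, and the $A_u$ are independent and uniform. Let $\xi_k$ be the fraction of them equal to $k$. Then
$$\mathbb Q(\Gamma=A_U)\le\mathbb E\max_k\xi_k\le\frac1K+\Big(\sum_k\mathrm{Var}\,\xi_k\Big)^{1/2}\le\frac1K+\frac1{\sqrt L}\le\frac2K.$$
Together with (10), this gives (S3). ∎

Say that a source *fails* if $\Lambda_X$ freezes while the source is running and unopened.

**Lemma 4.** *Against any player, a source of height $j\ge1$ fails with probability at most $810N\ell^2/K$.*

*Proof.* A failure requires port $U$ to open, at the end of some slot $s<N$, before the source does. There are three cases.

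*The port is not registered.* Under $\mathbb Q$, the number of ports that open at the end of slot $s$ is $\mathrm{Binomial}(L,\pi_{j-1}(s))$. Its expected excess over $\lfloor L\pi_{j-1}(s)\rfloor$ is at most $\sqrt L+1$. Since $U$ is independent of the opening slots, (10) bounds the probability of this case by $2N(\sqrt L+1)/L\le4N/K$.

*The label $A$ is crowded.* Fix $s$ with $g(s)\ge2$, and fix an imitation at port $U$. The label it would announce on opening at the end of slot $s$ can be drawn just before that step. This label is a guess against the source at $X$. By (S3), the probability that the port opens then and this label equals $A$ is at most $4/K$.

Crowding requires more than $\varepsilon b/g(s)-1\ge\varepsilon b/(2g(s))$ imitations with label $A$. By Markov's inequality, this has probability at most $8g(s)/(\varepsilon K)$. Since $G$ divides $N$,
$$\sum_{s<N}g(s)=N\big(1+\tfrac12\log_2G\big)\le N\ell.$$
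This case therefore has probability at most $800N\ell^2/K$.

*The label $A$ is tracked.* The source opens no later than the retirement of $A$ at $U$. We claim that the count of $A$ until then is at most $n_0=9\ell^2W$.

Suppose $A$ is still unretired during the $a$-th slot after the port opens, where $a\le G$. Let $k_1,\dots,k_{a-1}$ be the labels already retired, in order, and let $k_a=A$. Let $\alpha_v$ be the average count of $k_v,\dots,k_a$ at the end of the $v$-th slot, with $\alpha_0=0$. Removing a label of largest count cannot raise the average, and a slot adds at most $9\ell W$ to the total. So
$$\alpha_v\le\alpha_{v-1}+\frac{9\ell W}{a-v+1}.$$
Hence $\alpha_a\le9\ell W(1+\log G)\le n_0$, as claimed.

Until it freezes, $\log\Lambda_X$ is a random walk indexed by this count. Its increments are independent, have mean in $[0,4\Delta^2]$, and lie in an interval of length $5\Delta$. We have $n_0\Delta^2\le\varepsilon^2/(50\ell)$, so its total drift is at most $\varepsilon/2$. By Hoeffding's maximal inequality, the probability that it leaves $[-\varepsilon,\varepsilon]$ within $n_0$ increments is at most
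$$2\exp\Big(-\frac{\varepsilon^2}{50n_0\Delta^2}\Big)\le2e^{-\ell}\le\frac2K.$$
Adding the three cases proves the lemma. ∎

**Lemma 5.** *We have $\sum_{s<N}\pi_r(s)\le1/20$.*

*Proof.* By (7), $\pi_j\le e^{4\varepsilon}\pi_{j-1}\Phi$ pointwise. Thus $\pi_r(s)\le e^{4\varepsilon r}\Phi^r(0,s)$.

Call the transition $s\to s+g(s)$ *regular*. If $g(s)<G$, a regular transition at least doubles $g$. By (5), any $\ell$ consecutive regular transitions therefore advance by at least $G$.

Split the $r$ transitions into $J$ groups of $\ell$. From any starting point, the all-regular group has weight $1$. The other possible groups have total weight at most $(1+\varepsilon)^\ell-1\le e^{0.01}-1$. A sequence that ends below $N=JG/2$ has more than $J/2$ groups that are not all regular. Summing over the positions of these groups,
$$\sum_{s<N}\pi_r(s)\le\Big(2e^{0.04}\sqrt{e^{0.01}-1}\Big)^J\le0.21^J\le\frac1{20}.\qquad∎$$

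### C.6 Finishing the proof

Let $\tilde{\mathbb P}$ be the law of the execution on $\mathcal T$ when rewards come from the source of height $r$. The copies ignore its announcements.

Let $\mathbb P$ be defined by the same rules, except that copies on the path to the hidden leaf $V$ always get true rewards. The rules remain well defined, because true and blank rewards have the same support.

Given $(V,A)$, the law $\mathbb P$ is an execution in our model. The honest agents face the bandit with best arm $A$. The malicious agents compute all other outputs from the past and their own randomness, and they act as in Section C.2.

The path to $V$ contains one source of each height $0,\dots,r$. Stop both processes at the first failure of one of these sources. By Lemma 4 and (5), such a failure has $\tilde{\mathbb P}$-probability at most $0.081$.

Before stopping, the two laws differ only when an on-path copy pulls $A$ and gets a blank reward under $\tilde{\mathbb P}$. In the block of height $j$, this can happen only while the on-path source of height $j-1$ is running and unopened. Each such pull is a guess against that source. By (S3), the expected number of these pulls, over all blocks, is at most $r\cdot9\ell\cdot NW\cdot4/K$.

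Each of them contributes $-\frac12\log(1-4\Delta^2)\le4\Delta^2$ to the relative entropy. By the chain rule and (5), the stopped laws satisfy
$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le144\ell W\Delta^2\,\frac{rN}K\le10^{-4}.$$
By Pinsker's inequality, their total variation distance is at most $0.01$.

Fix $t\le NW$. By (S2) and Lemma 5, the top source opens before time $t$ with probability at most $0.05$. By (S3), agent 1 pulls $A$ at time $t$ while that source is unopened with probability at most $4/K$. The event that no failure precedes time $t$ and $I_t^{(1)}\ne A$ is determined by the stopped process. Hence
$$\mathbb P(I_t^{(1)}\ne A)\ge1-0.05-\frac4K-0.081-0.01\ge\frac12.$$
This is (6), and Theorem 1 follows. ∎
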